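# Online Nonnegative Matrix Factorization Converges Exactly for Step-Size Exponents of at Least One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Zhao, Tan and Xu for online nonnegative matrix factorization (NMF) assumes square-summable step sizes. For steps of order $t^{-\gamma}$, this means $\gamma>1/2$. We determine how far the exponent can be lowered. Under their assumptions, and for every smooth divergence, the dictionaries still converge almost surely to the critical set at $\gamma=1/2$, and slightly below it by a margin depending only on the dimensions. Conversely, for every $\gamma<1/2$ we construct a compactly supported data distribution for which, with two atoms and the squared-$\ell_2$ loss, the dictionaries have noncritical limit points and the expected loss oscillates forever. Hence convergence holds on all instances if and only if $\gamma\ge1/2$.

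## I. Introduction

Online NMF learns a nonnegative dictionary from a stream of samples without storing them. Zhao, Tan and Xu [1] extended it from the squared-$\ell_2$ loss [2] to general divergences. Their algorithm codes each sample and then takes one projected gradient step on the dictionary. Their main theorem asserts almost sure convergence to the critical set of the expected loss when $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

They adopt this policy to simplify the analysis, and mention alternatives. These include the robust policy [3], which has steps of order $t^{-1/2}$ and has been used for online NMF [4]. We ask which slower decays preserve the theorem.

### A. Prior Works

For square-summable steps, almost sure stationarity is now known for general proximal stochastic gradient methods [5]. For steps of order $t^{-1/2}$, the bounds in [6], [7] concern a selected iterate, and do not control all limit points.

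Almost sure convergence under slower decay is proved in [8]–[10] through Sard's theorem, which requires as many derivatives as there are variables. The expected NMF loss need not have even two derivatives, because the active constraints of the code change with the dictionary. To our knowledge, no exponent $\gamma\le1/2$ had been settled for online NMF with a general data distribution.

### B. Challenges and Main Contributions

An expected NMF loss is a mixture of functions with boundedly many smooth pieces. This structure is too weak for Sard's theorem. It nevertheless limits the total variation of the Hessian, so a counterexample cannot use an arbitrary function with Lipschitz gradient.

We make two contributions.

1. We show that the mixture structure reduces, by a power of the step size, the rate at which noise can increase the loss. This proves convergence at $\gamma=1/2$.
2. We show that this gain disappears as the dimension grows. For each $\gamma<1/2$, we build an NMF instance in which sampling noise repeatedly lifts the dictionary along a fractal curve.

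## II. Notations

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $x_+=\max(x,0)$, and $\mathbb E_t$ for expectation given the past. The *duration* of the interval $[s,t]$ is $\tau(s,t)=\sum_{s\le i<t}\eta_i$. Unmarked sums over time have this range. Positive constants $c,C$ may depend on the instance, but not on time. Auxiliary symbols are local to their section. Numbers beginning with S refer to the supplemental material.

## III. Related Works

### A. Failure of Sard's Theorem

Whitney [11] constructed a function that is nonconstant on an arc of critical points. Such functions yield chain recurrence in gradient flows [12]. Ríos-Zertuche [13] obtained noncritical limit points by joining a fractal ascent to an ordinary descent, and we borrow that outline. His objective is nonsmooth and is fitted to a chosen deterministic sequence. Kong's recent mini-batch example [14] has nonconvergent iterates, but all its limit points are critical.

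### B. Sources of the Techniques

The convergence proof starts from the Moreau envelope inequality of Davis and Drusvyatskiy [6]. Its hierarchy of scales is in the spirit of Nekhoroshev [15].

The counterexample uses rotation driven by anisotropic noise, as in the Brownian gyrator [16], and analyzes it with a perturbed test function [17]. It also uses an Assouad-type curve [18], Shepard interpolation [19], and the Radon representation of ridge mixtures [20], [21].

## IV. Problem Formulation and Algorithm

Fix $0<\epsilon<1$ and $0\le\epsilon'<U$. As in [1], let
$$\mathcal C=\{W\in[0,1]^{F\times K}:\|W_{i:}\|_1\ge\epsilon\ \ \forall i\},\qquad \mathcal H=[\epsilon',U]^K,$$
$$\ell(v,W)=\min_{h\in\mathcal H}\Big[d(v\Vert Wh)+\frac\nu2\|h\|^2\Big],\qquad f(W)=\mathbb E_{v\sim\mathbb P}\,\ell(v,W).\tag{1}$$
A point $W\in\mathcal C$ is *critical* if $f'(W;W'-W)\ge0$ for all $W'\in\mathcal C$.

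The algorithm draws i.i.d. samples $v_t\sim\mathbb P$, computes a minimizer $h_t$ in (1) at $W_t$, and sets
$$W_{t+1}=\Pi_{\mathcal C}(W_t-\eta_tG_t),\qquad G_t=\nabla_Wd(v_t\Vert W_th_t),\qquad \eta_t=a(t+b)^{-\gamma},\tag{2}$$
where $a,b>0$ and $0<\gamma\le1$.

*Remark 1.* The Tikhonov term with $\nu\ge0$ is proposed in [1] to secure strong convexity. That paper also allows $\epsilon'=0$ when the divergence extends to the closed orthant. We allow it only for the squared-$\ell_2$ loss $\frac12\|v-Wh\|^2$.

## V. Main Theorems

**Assumptions.**

1. $\mathbb P$ has compact support $\mathcal V\subset\mathbb R_{++}^F$.
2. The objective in (1) is strongly convex in $h$, uniformly on $\mathcal V\times\mathcal C$.
3. The divergence is $C^3$.

*Remark 2.* The first two assumptions are those of [1]. The third covers the $\alpha$-divergences, the $\beta$-divergences (including Kullback–Leibler), and the Mahalanobis distances.

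**Theorem 1.** There is $\varepsilon_0=\exp(-O(F^2K^2))>0$, depending only on $FK$, with the following property. Under Assumptions 1–3, let $\gamma\in(\frac12-\varepsilon_0,1]$. For all $a,b,W_0$, almost surely $f(W_t)$ converges and $W_t$ converges to the set of critical points.

**Theorem 2.** Let $0<\gamma<\frac12$. Take the squared-$\ell_2$ loss, $K=2$, $\epsilon'=0$, and any $\epsilon,U,\nu$. There are $F$ and a distribution $\mathbb P$ satisfying Assumption 1 with the following property. For every $a>0$ and all large $b$, there is a nonempty open set of initial dictionaries from which, with probability $1-o(1)$ as $b\to\infty$,

1. $W_t$ does not converge to the set of critical points, and
2. $f(W_t)$ does not converge.

One can take $F=O((1-2\gamma)^{-2})$ as $\gamma\uparrow\frac12$.

For $\nu>0$, this example satisfies all three assumptions. We therefore obtain the exact range.

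**Corollary 1.** For $\gamma\in(0,1]$, algorithm (2) converges almost surely to the critical set on every instance satisfying Assumptions 1–3 if and only if $\gamma\ge1/2$.

## VI. Convergence Analysis

This section proves Theorem 1.

### A. Notations and Concepts

Put $n=FK$. Strong convexity makes the optimal code Lipschitz in $W$, uniformly in $v$. By Danskin's theorem, $G_t$ is bounded, $\mathbb E_tG_t=\nabla f(W_t)$, and $\nabla f$ is $\Lambda$-Lipschitz for some $\Lambda>0$.

The set $\mathcal C$ is a product of cubes with one corner cut off, so it is a simple polytope. Hence the facets meeting any sufficiently small ball have linearly independent normals.

Define
$$e(W)=\min_{Z\in\mathcal C}\,\big[f(Z)+\Lambda\|Z-W\|^2\big].$$
The minimizer $\widehat W$ is Lipschitz in $W$, and equals $W$ exactly at critical points. Put $r_t=\|W_t-\widehat W_t\|$. Optimality gives
$$\nabla f(\widehat W_t)+N_t=2\Lambda(W_t-\widehat W_t),\tag{3}$$
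where $N_t$ lies in the outward normal cone at $\widehat W_t$.

An *epoch* is an interval $[t_0,4t_0]$ with $t_0$ a power of two. Its noise scale is $\sigma=(\eta_{t_0}\log t_0)^{1/2}$.

### B. Preliminary Lemmas

**Lemma 1.** Almost surely, in every sufficiently late epoch, all $s<t$ satisfy the following, with $\tau=\tau(s,t)$:
$$\Big\|\sum\eta_i(G_i-\nabla f(W_i))\Big\|\le C\sigma\sqrt\tau,\tag{4}$$
$$e(W_t)-e(W_s)\le-c\sum\eta_ir_i^2+C\sigma^2(1+\tau),\tag{5}$$
$$\|W_t-\widehat W_s\|^2+\sum\eta_i\langle N_s,\widehat W_s-W_i\rangle\le C(r_s^2+\sigma^2)(1+\tau)+C\sum\eta_i\|W_i-\widehat W_s\|^2.\tag{6}$$
Moreover, $\|W_t-W_s\|\le C(r_s+\sigma)$ when $\tau\le2$.

*Proof.* Azuma's inequality gives (4). For $Z\in\mathcal C$,
$$\|W_{i+1}-Z\|^2\le\|W_i-Z\|^2-2\eta_i\langle G_i,W_i-Z\rangle+C\eta_i^2.$$
For (5), take $Z=\widehat W_i$ and use it as a competitor in $e(W_{i+1})$. By (3), $\langle\nabla f(W_i),W_i-\widehat W_i\rangle\ge\Lambda r_i^2$. For (6), take $Z=\widehat W_s$ and use (3) and the Lipschitz bound.

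In both cases the noise has the form $\sum\eta_i\langle\xi_i,D_i\rangle$, with $\xi_i$ bounded martingale differences and $D_i$ predictable. Apply the exponential supermartingale inequality with parameter a small multiple of $1/\eta_{t_0}$. For any fixed $c'>0$, it bounds the noise by $c'\sum\eta_i\|D_i\|^2+C\sigma^2$, except with probability $t_0^{-5}$.

A union bound and the Borel–Cantelli lemma give (4)–(6). The last claim follows from (6) by Gronwall's inequality. ∎

The next lemma contains all that we need about NMF. Write $\omega_H$ for a unit normal of a hyperplane $H$.

**Lemma 2.** For each $W^\circ\in\mathcal C$, there are a $C$-Lipschitz gradient field $V$ on $\mathbb R^n$ and a measure $\mu$ on hyperplanes, of mass at most $C$, such that:

1. $\|\nabla f(W)-V(W)\|\le C\|W-W^\circ\|^2$ on $\mathcal C$.
2. For each ball $B$ and orthogonal projector $P$, there is a constant matrix $M=MP$ with
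$$\|(DV)P-M\|\le C\int_{H\cap B\ne\emptyset}\|P\omega_H\|\,d\mu(H)\quad\text{a.e. on }B.$$

*Proof.* Fix $v$, and let $h^\circ$ be its code at $W^\circ$. Replace the objective in (1) by its second-order Taylor polynomial in $(W,h)$ at $(W^\circ,h^\circ)$. Minimize over $\mathcal H$, and let $V_v$ be the gradient of the resulting value function.

The true and model minimizers are both within $C\|W-W^\circ\|$ of $h^\circ$. There the gradients of the two objectives differ by $O(\|W-W^\circ\|^2)$. Strong convexity gives the same bound for the difference of the minimizers, and hence for $\nabla_W\ell-V_v$.

The model has at most $3^K$ active patterns. Thus $V_v$ is Lipschitz, and affine on each cell of an arrangement of at most $C$ hyperplanes. By continuity, its Jacobian jumps across $H$ by a matrix $u\omega_H^T$ with $\|u\|\le C$. A generic segment in $B$ crosses each hyperplane at most once. This proves item 2 for $V_v$, with the counting measure of the arrangement and with $M$ the average of $(DV_v)P$ over $B$. Take expectations over $v$. ∎

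### C. Key Lemma

Inequality (5) allows an increase of order $\sigma^2T$ over duration $T$. We improve this by a power of $T$.

**Lemma 3.** Let $\beta=(75\cdot25^n)^{-n-1}$ and $T=\sigma^{-1/10}$. Almost surely, in every sufficiently late epoch,
$$e(W_t)-e(W_s)\le C\sigma^2T^{1-\beta}\qquad\text{whenever }s<t,\ \tau(s,t)\le T.$$

*Proof.* **Step 1: records.** Fix $s$. Let *record* $k$ be the first time $t_k$, within duration $T$ after $s$, at which $e(W_{t_k})\ge e(W_s)+k\sigma^2$. By (5), there are at most $CT$ records, and each overshoots its level by $O(\sigma^2)$. Discard the $O(1)$ records in the first two units of duration. We must show that at most $CT^{1-\beta}$ remain.

Apply (5) to an interval of duration between $1$ and $2$ ending at a record. Some point of it has $r_i\le C\sigma$. The last claim of Lemma 1 then gives $r_{t_k}\le C\sigma$.

Between two records at duration $\tau$, (5) gives $\sum\eta_ir_i^2\le C\sigma^2(1+\tau)$. Cut this interval into pieces of duration between $1/2$ and $1$, with a possibly shorter last piece. The motion on the first piece is $O(\sigma)$. On each later piece it is at most $C(\sigma+\min r_i)$, with the minimum over the preceding piece. By Cauchy–Schwarz, the path between the two records has diameter at most $C\sigma(1+\tau)$.

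Rescale by setting $x=W/\sigma$, $\tilde f(x)=f(\sigma x)/\sigma^2$ and $z_k=\widehat W_{t_k}/\sigma$. All relevant points lie in a ball of radius $CT$. Let $a_i$ be the independent outward unit normals of the facets meeting this ball. Then
$$\tilde f(z_l)-\tilde f(z_k)=l-k+O(1),\qquad \nabla\tilde f(z_k)=-\sum_i\pi_i(k)a_i+O(1),\tag{7}$$
where $N_{t_k}/\sigma=\sum_i\pi_i(k)a_i$, $\pi_i(k)\ge0$, and only active facets contribute.

Apply Lemma 2 at one of the records, and rescale $V$ and $\mu$. On the feasible part of our ball, $\|\nabla\tilde f-V\|\le C\sigma T^2=CT^{-8}$. Add to $\mu$ a unit mass on each of the facet hyperplanes.

**Step 2: classes.** A *class* $(L,J,\rho)$ consists of a set $J$ of facets, an affine subspace $L$ parallel to them, and a large number $\rho$. Its *rank* is $\dim L+|J|$. Record $k$ belongs to it if

- $\operatorname{dist}(z_k,L)\le\rho$;
- $z_k$ lies on every facet in $J$;
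- $\pi_i(k)\le\rho$ for all $i\notin J$.

Let $P_L$ project onto the directions of $L$. Put $R=\rho^{5\cdot25^n}$ and $\zeta=R^{-5}$. We will always have $R\le T$. Call a member $k$ *exceptional* if $\pi_i(k)\le1/\zeta$ for some $i\in J$, or if
$$\mu\{H:\|P_L\omega_H\|\ge\zeta,\ \operatorname{dist}(z_k,H)\le R^2\}\ge\zeta.\tag{8}$$
Otherwise call it *regular*.

**Step 3: a class has at most $CT/\rho^2$ regular members.** Let $k$ be regular. Lemma 2 gives $M=MP_L$ with $\|(DV)P_L-M\|\le C\zeta$ on $B(z_k,R^2)$. Let $P$ project onto $\{a_i:i\in J\}^\perp$.

The matrix $PM$ has at most $n$ singular values. We can therefore choose $\lambda\in\{\rho,\rho^{25},\dots,\rho^{25^n}\}$ so that none lies in $(\lambda^{-25},\lambda^{-1}]$. Restrict $PM$ to the directions of $L$, and let $P_0$ project onto its right singular vectors with singular value at most $\lambda^{-25}$. Put $T_1=\lambda^5$, so that $\zeta\le T_1^{-5}$.

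Let $l>k$ be a member of the class with $\tau=\tau(t_k,t_l)\le T_1$, and put $\Delta=z_l-z_k$. Then $P\Delta=\Delta$ and $\|\Delta-P_L\Delta\|\le2\rho$. By (7), $P\nabla\tilde f=O(\rho)$ at both endpoints, so $\|PM\Delta\|\le C\rho$. It follows that
$$\|\Delta-P_0\Delta\|\le C\lambda^2,\qquad \|P\nabla\tilde f\|\le C\rho\ \text{ on the segment }[z_k,z_l].\tag{9}$$

Put $g=P_0\nabla\tilde f(z_k)$. Since $DV$ is symmetric, $P_0DV=(MP_0)^T+O(\zeta)$. Hence every feasible $x$ within $CT_1$ of $z_k$ satisfies
$$\|P_0\nabla\tilde f(x)-g\|\le CT_1^{-4}+C\|(I-P)(x-z_k)\|.\tag{10}$$
The multipliers in $J$ exceed $1/\zeta$, so the last norm is at most $C\zeta\sum_i\pi_i(k)\langle a_i,z_k-x\rangle$. By (6), its $\eta$-weighted sum along the path is at most $C\zeta T_1^3=O(1)$.

Summing (2) from $t_k$ to $t_l$ and using (4) gives
$$\Delta=-\sum_t\eta_t\nabla\tilde f(x_t)-\sum_i\kappa_ia_i+O(1+\sqrt\tau),$$
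where $\kappa_i\ge0$ is the total projection correction at facet $i$. Apply $P$ and use the independence of the normals. This gives $\kappa_i\le CT_1^2$ for $i\notin J$. If such a facet is touched, regularity forces $\|P_La_i\|<\zeta$. For $i\in J$ we have $P_La_i=0$. Applying $P_0$ therefore yields
$$P_0\Delta=-\tau g+O(1+\sqrt\tau).$$

Now integrate $\nabla\tilde f$ along $[z_k,z_l]$, where the last term of (10) vanishes. By (7), (9) and (10),
$$l-k\le\langle g,P_0\Delta\rangle+C\lambda^3\le-\tau\|g\|^2+C\|g\|(1+\sqrt\tau)+C\lambda^3\le C\lambda^3.$$
Thus each regular member starts a window of duration $\lambda^5$ containing at most $C\lambda^3$ members. Cover the regular members greedily by disjoint such windows. Their total duration is at most $2T$, and $\lambda\ge\rho$. This proves Step 3.

**Step 4: exceptional members have lower rank.** Put $\rho'=R^{15}=\rho^{75\cdot25^n}$. A member with $\pi_i(k)\le1/\zeta$ for some $i\in J$ belongs to $(L,J\setminus\{i\},\rho')$.

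For the others, sample $\lceil\zeta^{-2}\rceil$ hyperplanes from the normalized measure $\mu$. Each set in (8) is missed with probability at most $e^{-c/\zeta}$. There are at most $CT$ records, and we will have $\rho\ge T^\beta$. Hence some sample meets all these sets. If $H$ lies in the set for $k$, then
$$\operatorname{dist}(z_k,L\cap H)\le\rho+(R^2+\rho)/\zeta\le\rho'.$$
So $k$ belongs to $(L\cap H,J,\rho')$. In both cases the rank drops by one.

Start with $\rho=T^\beta$ and one class for each face, taking $L$ to be its affine hull and $J$ its facets. These classes have rank $n$ and cover all records. If a level has at most $\rho$ classes, the next has at most $\rho(n+\lceil\zeta^{-2}\rceil)\le\rho'$. By Step 3, each level contains at most $CT/\rho\le CT^{1-\beta}$ regular members.

At rank zero there are no exceptional members. Thus $n+1$ levels suffice, and the choice of $\beta$ keeps $R\le T$ throughout. ∎

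*Proof of Theorem 1.* Take $\varepsilon_0=\beta/100$, and first suppose $\gamma\le1/2$. An epoch has duration $O(t_0^{1-\gamma})$. By Lemma 3, the increase of $e$ between any two of its times is at most
$$C\sigma^2t_0^{1-\gamma}T^{-\beta}=t_0^{\,1-2\gamma-\gamma\beta/20+o(1)}.$$
The exponent is negative, so these bounds are summable over epochs. Hence the bounded sequence $e(W_t)$ converges. By (5), $\sum\eta_ir_i^2\to0$ over late intervals of bounded duration.

For $\gamma>1/2$, both conclusions follow from the supermartingale convergence theorem and the inequality $\mathbb E_te(W_{t+1})\le e(W_t)-c\eta_tr_t^2+C\eta_t^2$.

Since $|r_{t+1}-r_t|\le C\eta_t$, we obtain $r_t\to0$. Thus every limit point is critical, and $f(W_t)-e(W_t)\to0$. ∎

## VII. Nonconvergence Analysis

### A. Notations and Concepts

For a unit vector $\omega=(\omega_0,\omega')\in\mathbb R^{1+n}$, write $\omega(X)=\omega_0+\langle\omega',X\rangle$. The *ridge norm* of a function $g$ on a cube $\mathcal B\subset\mathbb R^n$ is the infimum of the total variation of signed measures $\pi$ with
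$$g(X)=\int\omega(X)_+^2\,d\pi(\omega)\qquad(X\in\mathcal B).$$
A function of finite ridge norm is $C^1$. Polynomials have finite ridge norm by Lemma S-1.

### B. Key Lemma

**Lemma 4.** For $0<\gamma<1/2$, there are a cube $\mathcal B\subset\mathbb R^n$ centered at zero, a function $\Phi$ on it, and a constant $M_0$ with the following properties.

(a) The functions $\Phi$, $X_l\Phi$ and $X_l^2\Phi$ have finite ridge norm for every coordinate $l$.

(b) Fix $a,G>0$. For every large $b$ there is a nonempty open set $\mathcal O_b\subset\mathcal B$ as follows. Let $X_{t+1}=X_t-\eta_tg_t$ be adapted, with $X_0\in\mathcal O_b$. Suppose that, while $X_t\in\mathcal B$,
$$\|g_t\|\le G,\qquad\|\mathbb E_tg_t-\nabla\Phi(X_t)\|\le G\eta_t\log^2(t+b),\qquad\mathbb E_tg_{t,1}^2\ge M_0(1+\mathbb E_tg_{t,2}^2).\tag{11}$$
Then, with probability $1-o(1)$, the process stays in $\mathcal B$, $\limsup\|\nabla\Phi(X_t)\|\ge1/3$, and $\Phi(X_t)$ does not converge.

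Moreover, $n=O((1-2\gamma)^{-2})$ as $\gamma\uparrow1/2$.

*Proof.* See Sections S-1 and S-2. ∎

### C. Proof of Theorem 2

Rescaling $v$ and $h$ only changes $a$, so assume $U=1$. Take $F=n+2$, with rows numbered $0,\dots,n+1$. For a small $\varrho>0$, define
$$W(X)=[\,w(X),\mathbf 1\,],\qquad w(X)=(1,\tfrac12\mathbf 1+\varrho X,0),\qquad s(X)=\nu+\|w(X)\|^2.$$
Call the $n$ entries depending on $X$ *free*, and all other entries *pinned*.

**A positive mixture.** By Lemma 4(a), for all small $\kappa,\varrho>0$,
$$s(X)\big(1+\|X\|^2-2\kappa\Phi(X)\big)=s(0)(1+\|X\|^2)+\int\omega(X)_+^2\,d(\pi_+-\pi_-),$$
where $\pi_\pm$ are positive measures of combined mass less than one. Apply $-t_+^2=(-t)_+^2-t^2$ to the negative part. What remains, besides a positive mixture, is a quadratic form in $(1,X)$ with matrix $s(0)I-\int\omega\omega^Td\pi_-\succeq0$. Diagonalize it and use $t^2=t_+^2+(-t)_+^2$. We obtain
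$$s(X)\big(1+\|X\|^2-2\kappa\Phi(X)\big)=\int\omega(X)_+^2\,d\pi(\omega),\tag{12}$$
with $\pi$ positive and of mass at most $2s(0)(n+1)+1$.

**The distribution.** Fix such a $\kappa\le1$. We next choose $p$ small, then $M$ large, and then $\varrho$ small. Put $\varsigma=1/(n+2)$ and $B=2/p+n+\nu+2$. Samples are $v=\mathbf 1+\xi$, of three types.

| Type | Weight | $\xi$ | Code at $W(X)$ |
|---|---|---|---|
| A | $p\varsigma^{-2}d\pi(\omega)$ | $\big(\varsigma(\varrho\omega_0-\frac12\sum_i\omega_i'),\ \varsigma\omega',\ B\big)$ | $\big(\varsigma\varrho\,\omega(X)_+/s(X),\ 1\big)$ |
| B | $p/2$ for each sign | $w(0)+\big(B,\ \pm\varrho M\mathbf e_1,\ -\frac12\big)$ | $(1,1)$ |
| C | the remainder, $1-O(p)$ | $\big(-\frac34,\ \frac1{2n}\mathbf 1,\ B\big)$ | $(0,1)$ |

All entries of $v$ are bounded and at least $1/4$. The listed codes satisfy the optimality conditions. Indeed, the entries of the residual $v-W(X)h$ always sum to more than $\nu$, which gives $h_2=1$. For $h_1$, note that $\langle\xi,w(X)\rangle$ equals $\varsigma\varrho\,\omega(X)$ for type A, exceeds $s(X)$ for type B, and is negative for type C.

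Up to constants, the three losses are
$$-\frac{\varsigma^2\varrho^2\,\omega(X)_+^2}{2s(X)},\qquad\frac{\varrho^2}2\|X\mp M\mathbf e_1\|^2,\qquad0.$$
By (12),
$$f(W(X))=\text{const}+p\kappa\varrho^2\,\Phi(X).\tag{13}$$

Let $g$ be the free part of the sample gradient $-(v-Wh)h^T$, divided by $p\kappa\varrho$. At $W(X)$ we have $\mathbb Eg=\nabla\Phi(X)$ and $\mathbb Eg_1^2\ge M^2$. The component $g_2$ is bounded independently of $M$ and $\varrho$. Choose $M$ so that the last inequality of (11) holds with a margin.

**The pinned entries.** The entries of $-\nabla f(W(X))=\mathbb E[(v-Wh)h^T]$ have the following signs.

- In column 2, row $0$ is at least $pB-1$, rows $1,\dots,n$ are at least $\frac1{2n}-O(p)$, and row $n+1$ is at least $(1-p)B-p/2$. All are positive.
- In column 1, row $0$ is $pB+O(\varrho)>0$ and row $n+1$ is $-p/2+O(\varrho)<0$.

So each pinned entry is pushed against its bound. Near $W(\mathcal B)$, dictionaries have full column rank. The sample gradients are therefore uniformly Lipschitz there, and these signs persist. The projection there is entrywise clipping, since the row-sum constraint is inactive.

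Let $\eta_tY_t$ be the distance of a pinned entry from its bound, and start with $Y_0<1$. Then
$$Y_{t+1}=(\eta_t/\eta_{t+1})(Y_t-\zeta_t)_+,\qquad|\zeta_t|\le C,\qquad\mathbb E_t\zeta_t\ge c.$$
While $C\le Y_t\le\log^2(t+b)$, the increments are bounded and have mean at most $-c/2$. Hence $e^{c'Y_t}$ is a supermartingale there. An excursion starting at time $s$ reaches $\log^2(s+b)$ with probability at most $Ce^{-c'\log^2(s+b)}$. Summing over $s$, with probability $1-o(1)$ every pinned entry has $Y_t\le\log^2(t+b)$ for as long as $X_t\in\mathcal B$.

As long as this bound holds, the free coordinates satisfy (11), with steps $p\kappa\eta_t$. To apply Lemma 4 without conditioning, continue $X_t$ after any violation using the gradients at $W(X_t)$. The modified and actual processes agree with probability $1-o(1)$.

By Lemma 4(b) and (13), $f(W_t)$ does not converge, and some limit point has a nonzero derivative in a free entry. That entry is interior and $\nabla f$ is continuous nearby. Hence a neighborhood of this limit point contains no critical point. ∎

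### D. Discussions

For every $\gamma>0$, bounded noise makes the iterates follow the projected gradient flow on intervals of bounded duration [17]. Theorem 2 shows that this property alone does not imply convergence in online NMF.

We do not determine the threshold in a fixed dimension. For $K=2$ and large $F$, our results place it between $\frac12-O(F^{-1/2})$ and $\frac12-e^{-O(F^2)}$. Theorem 1 does not cover the Huber, $\ell_1$ or unsquared $\ell_2$ losses, and Theorem 2 is proved only for the squared loss.

# Supplemental Material

## S-1. Construction and Proof of Lemma 4(a)

Noise in two coordinates turns a small wheel. A train of gears transmits this motion to larger wheels, which drag a point around a Whitney curve. The point tilts a double well, and another coordinate falls across it. Each stage performs one such cycle, with gears matched to the current step size. A wheel reuses its teeth on every turn, which keeps the ridge norm finite.

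**Constants.** Put $\alpha_*=\gamma/(1-\gamma)<1$, $\sigma=(1-\alpha_*)/8$ and $m_0=\lceil23/(1-\alpha_*)\rceil$. Choose an integer $k$ with
$$m_0-1<\sigma k/2<m_0.$$
For an integer $m$, define $\alpha$ by
$$\gamma\big((1-\alpha)m-1\big)=(1-2\gamma)\big(\alpha m+\tfrac{41}2\big).\tag{S-1}$$
Then $\alpha\uparrow\alpha_*$ as $m\to\infty$. Fix $m>m_0$ with $\alpha(m-m_0)\ge2$ and $(1-\alpha)m\ge2m_0+3$. Both $k$ and $m$ can be $O((1-2\gamma)^{-2})$ as $\gamma\uparrow1/2$.

The coordinates are
$$X=(y,z_0,\dots,z_{m-1},u,x,q)\in\mathbb R^2\times\mathbb C^m\times\mathbb R\times\mathbb C^{4k}\times\mathbb R.$$
Take the curve $p$ and the function $A$ from Lemma S-2, and the matrices $H,Q$ from Lemma S-3. Let $\mathcal B$ have half-width $50+\max\|p\|$.

**Stage $j$.** Suppressing the index $j$, put
$$N=2^j,\quad\lambda=N^{-20},\quad S=N^{-11},\quad\delta=N^{-\sigma},$$
$$\rho_i=j^{-2}N^{-\alpha(m-i)/2},\quad E_i=\lambda\rho_i^2\quad(0\le i\le m),\qquad\mu=E_{m-m_0}/N.$$
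Let $u_1=0$ and $u_{j+1}=u_j+20j^{-2}$. Define the angles and lags
$$\theta_i=\arg z_i\ \ (i<m),\qquad\theta_m=(u-u_j)/\rho_m,\qquad\delta_i=\theta_i-N\theta_{i+1}.$$

Let $p_j$ be the sum of the first $jm_0$ terms of the series for $p$. Obtain $\hat p$ from $p_j$ by replacing each phase $2^{jl+i}\theta$, where $0\le i<j$, by $2^i\theta_{m-l}$. Set
$$M_j=\frac{\lambda N^4}2y^TH(N\theta_0)y+\sum_{i<m}\Big[\frac\lambda2(|z_i|-\rho_i)^2+E_i(1-\cos\delta_i)\Big]+\mu\Big[\frac{\|x\|^2}2-\langle x,\hat p\rangle\Big].$$

Expand this into summands, and multiply them by fixed smooth cutoffs:

- each summand involving $z_i$, by a cutoff of $|z_i|/\rho_i$ equal to one on $[\frac12,\frac32]$ and supported in $[\frac14,2]$;
- the first summand, by a compactly supported cutoff of $y/\rho_0$ equal to one on the unit disc;
- every summand, by a cutoff of $\theta_m$ equal to one on $[-2,7]$ and supported in $[-3,8]$.

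Two more terms effect the change of stage. Let the *push* $\beta_j(u)\in[0,S]$ equal $S$ for $\theta_m\in[2\pi-N^{-2},20+N^{-2}]$. It falls to zero over a further $N^{-2}$ on each side, by a rescaled fixed smooth profile. Let $\chi$ be a cutoff with values in $[0,1]$, equal to one on $[10,11]$ and supported in $[9,12]$.

Write $Y=(y,z_0,\dots,z_{m-1},x)$, and let $Y_j^*=(0,\rho_0,\dots,\rho_{m-1},p(0))$ with the radii of stage $j$. Define
$$\Phi=\Phi_0+\sum_{j\ge1}\Big[M_j+\frac{j^4S}2\chi(\theta_m)\|Y-Y_{j+1}^*\|^2-\int_{-\infty}^u\beta_j\Big],\qquad\Phi_0=\frac{q^4}4-\frac{q^2}2-qA(x).$$

Below, $\lesssim$, $\approx$ and $\tilde O$ hide constants and powers of $j$. The symbol $\ll$ means smaller by a factor $N^{-c}$.

*Proof of Lemma 4(a).* After expanding the squared norms, stage $j$ has $O(j)$ summands, each involving at most five real variables. Multiplication by $X_l$ or $X_l^2$ adds at most one. Pad to seven variables, and cut off the unscaled variables outside $\mathcal B$.

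Apply Lemma S-1 with $d=7$, which requires six derivatives. In $M_j$, use the scaled variables $y/\rho_0$ and $z_i/\rho_i$. The resulting ridge norms are

- $\lesssim\lambda N^{10}$ for the first summand of $M_j$;
- $\lesssim\lambda N^6$ for its other summands;
- $\lesssim S$ for the terms containing $\chi$;
- $\lesssim SN^{10}$ for the push.

Each is $\lesssim2^{-j}$, so their sum is finite. For $\Phi_0$, pad to $d=8k+3$ variables and use Lemmas S-1 and S-2. ∎

## S-2. Proof of Lemma 4(b)

Put $B_j=\rho_0^2N^{m-1}$. By (S-1), $B_{j+1}/B_j$ tends to a constant greater than one. Call $(t+b)^{1-2\gamma}$ the *clock*. Its increments are comparable to $\sum\eta_i^2$.

The *window* of stage $j$ is the set of times when the clock lies in $[B_j/j,jB_j]$. In this window, (S-1) gives
$$\eta_t\approx\bar\eta:=E_0N^{-1/2}.$$

Call a point *ready for stage $j$* if
$$\|y\|<\rho_0N^{-3},\quad|z_i-\rho_i|<\rho_iN^{-3},\quad\|x-p(0)\|<N^{-3},\quad|\theta_m|<N^{-3},\quad-1.6<q<-1.$$
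For large $b$, choose the large index $j_0$ with $B_{j_0}\le b^{1-2\gamma}<B_{j_0+1}$. Let $\mathcal O_b$ be the set of points ready for stage $j_0$.

Suppose the process is ready for stage $j$, with clock of order $B_j$. We show that it becomes ready for stage $j+1$ after a clock increment between $cB_j$ and $CB_j$. These two constants do not depend on the starting clock. Geometric growth of $B_j$ then closes the induction.

### A. Concentration and Barriers

For a test function $V$, write $\dot V=-\langle\nabla V,\nabla\Phi\rangle$. Say that $V$ has *scale* $l\le1$ if $\|\nabla V\|\lesssim1/l$ and $\|\nabla^2V\|\lesssim1/l^2$ on the region considered. Taylor's formula, (11) and Azuma's inequality give
$$V(X_t)-V(X_s)=\sum\eta_i\dot V(X_i)+\tilde O\big(\sqrt{\bar\eta\tau}/l+\bar\eta\tau/l^2\big),\qquad\tau=\tau(s,t).\tag{S-2}$$

We use a bounded number of test functions per stage, and stop each martingale when the process leaves the relevant region. Taking deviations of $j$ times the Azuma scale makes (S-2) hold for all pairs in the window, except with probability $N^Ce^{-j^2/2}$. These probabilities sum to $o(1)$ over $j\ge j_0$. We work on the remaining event.

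We will use the following *barrier principle*. Suppose $\dot V\le-cv$ whenever $1\le V\le4$, where $v\le1$ and $vl^2\gg\bar\eta$. Then $V$ cannot rise from at most $1$ to $2$. Indeed, a single step changes $V$ by $o(1)$. After its last visit to $(-\infty,1]$, (S-2) bounds its further increase by $\tilde O(\bar\eta/(vl^2))=o(1)$.

### B. One Turn

Follow the angles continuously from their initial values near zero, and put $\Theta=\theta_0/N^m$. We use these test functions, all initially at most one.

| $V$ | Scale $l$ | Rate $v$ | $vl^2$ |
|---|---|---|---|
| $N^4\Vert y\Vert^2/\rho_0^2$ | $\rho_0N^{-2}$ | $\lambda N^4$ | $E_0$ |
| $\pm10(\lvert z_i\rvert/\rho_i-1)$ | $\rho_i$ | $\lambda$ | $E_i$ |
| $\pm\delta_i/\delta$ | $\delta\rho_{i+1}/N$ | $\lambda N^{2-\alpha}$ | $E_i\delta^2$ |
| $\Vert x-p_j(\Theta)\Vert^2/\delta$ | $\delta^{1/2}$ | $\mu$ | $\mu\delta$ |
| $\pm q/2$ | $1$ | $1$ | $1$ |

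Every entry of the last column is $\gg\bar\eta$, because $2\sigma<1/2$ and $\alpha(m-m_0)\ge2$.

Stop when a test function exceeds $3$, the window ends, or $\theta_m$ leaves $(-1,2\pi)$. We show that the stop occurs at $\theta_m\ge2\pi$, with all the other conditions intact. Until then, all cutoffs in $M_j$ equal one. The only other forces come from $\Phi_0$, $\beta_{j-1}$ and $\beta_j$.

**The gears stay engaged.** Since $\dot y=-\lambda N^4Hy$, the first row has the stated drift. The second and fifth rows are immediate from the definition of $\Phi$.

The last bracket of $M_j$ exerts torque $O(\mu N)=O(E_i)$ on wheel $i>m-m_0$, and none on the other wheels. With the convention $|z_m|=\rho_m$, it follows that
$$\dot\theta_0=-\frac{\lambda N^5\,y^TH'y}{2|z_0|^2}+O(\lambda),\qquad\dot\theta_{i+1}=\frac{NE_i\sin\delta_i}{|z_{i+1}|^2}+O(\lambda).\tag{S-3}$$
The only exception is that the pushes add a nonnegative term to $\dot\theta_m$. Apart from that term, every angular drift is $O(\lambda N)$, and
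$$\dot\delta_i=-N^2E_i|z_{i+1}|^{-2}\sin\delta_i+O(\lambda N).$$
Since $\alpha+\sigma<1$, the first term dominates when $\delta\le|\delta_i|\le4\delta$. This verifies the third row, except for $-\delta_{m-1}/\delta$ where a push acts. We return to that case below.

**The point follows the curve.** Iterating $\theta_{i+1}=(\theta_i-\delta_i)/N$ gives
$$\theta_i=N^{m-i}\Theta+O(\delta/N).\tag{S-4}$$
Hence $\|\hat p-p_j(\Theta)\|\le C\delta$. Also $\|p_j-p\|_\infty\le CN^{-m_0/k}\ll\delta^{1/2}$. By Lemma S-2,
$$\|\nabla A(x)\|\le C\delta^{(k-1)/2}\ll\mu\delta^{1/2},$$
because $\sigma(k-2)/2>m_0-2\ge21+\alpha m_0$.

The drift of $p_j(\Theta)$ is $\lesssim\lambda N^{1+m_0-m}\ll\mu\delta^{1/2}$. Its first two derivatives in $z_0$ are $\lesssim N^{m_0-m}\rho_0^{-2}\ll1$. Since $\dot x=-\mu(x-\hat p)+q\nabla A(x)$, the fourth row has the stated scale and drift.

**Noise turns the first wheel.** Consider
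$$\Psi=\theta_0+\frac N{|z_0|^2}\,y^TQ(N\theta_0)y.$$
Since $HQ+QH=-H'/2$, the drift through $y$ cancels the first term of $\dot\theta_0$ in (S-3). The gradient of the correction in $z_0$ is $O(N^{-2}/\rho_0)$, and $|\dot z_0|=O(\lambda N\rho_0)$. Therefore $\dot\Psi=O(\lambda)$.

We have $\|\nabla\Psi\|\le C/\rho_0$. The $yy$ block of its Hessian is $2NQ/|z_0|^2$, and all other blocks are $O(\rho_0^{-2})$. Because $Q_{11}$ is bounded below by a positive constant, we have, uniformly in the angle,
$$g_y^TQg_y\ge cg_1^2-Cg_2^2,\qquad g_y=(g_1,g_2).$$
Fix $M_0$ large in terms of these absolute constants. Then (11) and the relation $\eta_tN/\rho_0^2\approx\lambda N^{1/2}\gg\lambda$ show that the second-order Taylor term dominates:
$$c\,\eta_t^2N/\rho_0^2\le\mathbb E_t[\Psi(X_{t+1})-\Psi(X_t)]\le C\,\eta_t^2N/\rho_0^2.$$

Put $\Sigma=\sum\eta_i^2N/\rho_0^2$. The martingale error is $\tilde O(\sqrt{\Sigma/N})=o(1)(1+\Sigma)$, and $\Psi-\theta_0=O(N^{-3})$. Dividing by $N^m$ gives, for $s<t$,
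$$c\sum\eta_i^2/B_j-N^{-m}\le\Theta_t-\Theta_s\le C\sum\eta_i^2/B_j+N^{-m}.\tag{S-5}$$

**The remaining barrier.** By (S-4) and (S-5), $\theta_{m-1}\ge-C/N$, and $\theta_{m-1}$ never falls more than $C/N$ below an earlier value.

If $\delta_{m-1}\le-\delta$, then $\theta_m\ge\delta/(2N)\gg N^{-2}$, so $\beta_{j-1}=0$. The barrier principle therefore keeps $\delta_{m-1}\ge-2\delta$ until $\theta_m$ first reaches $2\pi-2N^{-2}$. After that, $N\theta_m$ can gain at most $3/N$ before the stop. Thus $\delta_{m-1}\ge-2\delta-C/N>-3\delta$.

So no test function exceeds $3$. By (S-4) and (S-5), $\theta_m>-1$, and the elapsed $\sum\eta_i^2$ is at most $CB_j$. In particular the window does not end. The stop occurs at $\theta_m\ge2\pi$, after a clock increment between $cB_j$ and $CB_j$.

### C. Change of Stage

At this time $\Theta=2\pi+O(1/N)$, so $\|Y-Y_{j+1}^*\|\le N^{-2c_1}$ for some small $c_1>0$. Continue for as long as
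$$\tau\le N^{11},\qquad2\pi-N^{-2}\le\theta_m<20,\qquad\|Y-Y_{j+1}^*\|\le N^{-c_1},\qquad|q|\le7,$$
where $\tau$ is the duration since the end of the turn. The clock changes by $o(1)$. Since $x$ is near $p(0)$, we have $A(x)=-1$ and $\nabla A(x)=0$.

The forces from $M_j$ and $M_{j+1}$ are $\lesssim\lambda N^5\rho_i$ on $z_i$, $\lesssim\lambda N^5\rho_0$ on $y$, and $\lesssim\lambda N^5$ on $x$ and $u$. Apply (S-2) to the coordinates. Over any subinterval, these forces together with the noise and bias cause displacement $\lesssim N^{-4}\rho_i$, $\lesssim N^{-4}\rho_0$ and $\lesssim N^{-4}$, respectively.

The term containing $\chi$ exerts a force $\ll S$ on $u$, so $\dot u=S(1+o(1))$. On each block $Z$ of $Y-Y_{j+1}^*$, it gives a recursion
$$Z_{t+1}=(1-\eta_tj^4S\chi(\theta_m))Z_t+d_t,$$
where the sums of $d_t$ over subintervals obey the bounds just given. By summation by parts, $\|Z_t\|$ is at most its contracted initial value plus that bound. Finally, $\dot q=-(q^3-q+1)$ is at most $-1/4$ for $q\ge-5/4$, and at least $1/4$ for $q\le-3/2$.

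Consequently, the first condition to fail is $\theta_m<20$, and this happens within duration $15\rho_m/S$. Crossing $[10,11]$ takes duration at least $\rho_m/(2S)$. The contraction factor is therefore at most $e^{-j^2/2}$, which is smaller than every power of $1/N$. During this time $q$ settles in $(-1.6,-1)$.

The parameters of consecutive stages differ by bounded factors. Hence the process is now ready for stage $j+1$. This completes the induction, and shows that it never leaves $\mathcal B$.

### D. Nonconvergence

During each turn, $A(x)=\psi(-2\cos\Theta)+o(1)$, with $\psi$ as in Lemma S-2. By (S-5), until $\Theta$ first reaches $\pi$, this quantity increases from $-1$ to $1$ up to errors $o(1)$. We have
$$\partial_q\Phi=q^3-q-A(x).$$

If $q<1/2$ when $\Theta$ reaches $\pi$, then $q^3-q<0.39$, so $|\partial_q\Phi|>1/2$. Otherwise there are earlier times $s<t$ with $q_s=-\frac12+o(1)$ and $q_t=\frac12+o(1)$. Then
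$$\partial_q\Phi(X_s)-\partial_q\Phi(X_t)\ge\tfrac34-o(1).$$
In both cases $|\partial_q\Phi|\ge1/3$ at some time in the stage.

Finally, $\Phi_0<-1.2$ at ready points, whereas $\Phi_0\ge-\frac14-o(1)$ when $A(x)$ passes through zero. Along the trajectory, $\Phi-\Phi_0$ tends to $-\sum_j\int\beta_j$. Thus $\Phi(X_t)$ does not converge. ∎

## S-3. Technical Lemmas

**Lemma S-1** (cf. [20], [21]). Let $d\le n$ be odd, and let $G\in H^{(d+5)/2}(\mathbb R^d)$ be supported in the ball of radius $B$ about zero. If $0<s\le s_i\le1$, then $X\mapsto G(X_{l_1}/s_1,\dots,X_{l_d}/s_d)$ has ridge norm at most $C(d,B)\,s^{-2}\|G\|_{H^{(d+5)/2}}$.

*Proof.* First let $G$ be smooth. Fourier inversion gives $G(x)=\int_{S^{d-1}}G_\omega(\langle\omega,x\rangle)\,d\omega$, where
$$G_\omega(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}\widehat G(r\omega)\,r^{d-1}e^{\mathrm irt}\,dr.$$
This is a multiple of the $(d-1)$-th derivative of the Radon transform of $G$, so it is supported in $[-B,B]$. Taylor's formula gives $G_\omega(t)=\frac12\int(t-u)_+^2G_\omega'''(u)\,du$. By Cauchy–Schwarz and Plancherel,
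$$\iint|G_\omega'''|\le C\Big(\int|\widehat G(\xi)|^2\|\xi\|^{d+5}d\xi\Big)^{1/2}.$$
Mollification extends the representation to general $G$. Normalizing the affine forms after rescaling costs a factor at most $s^{-2}+B^2$. ∎

**Lemma S-2.** Let $k\ge9$, and define
$$p(\theta)=\sum_{i\ge0}2^{-i/k}e^{\mathrm i2^i\theta}\,\mathbf e_{i\bmod4k}\in\mathbb C^{4k},$$
with image $\Gamma$. Let $\psi$ be smooth and nondecreasing, equal to $-1$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. There is a $C^1$ function $A\in H_{\rm loc}^{4k+4}$ with $|A|\le1$ such that

- $A(p(\theta))=\psi(-2\cos\theta)$, and $A=-1$ near $p(0)$;
- $\|\nabla A(x)\|\le C\operatorname{dist}(x,\Gamma)^{k-1}$ on bounded sets.

*Proof.* We first show that $\|p(\theta)-p(\theta')\|$ is comparable to $h^{1/k}$, where $h$ is the circular distance between $\theta$ and $\theta'$. Choose $i$ with $2^ih\in(\pi/2,\pi]$. Splitting the series at $i$ gives the upper bound. The $i$-th term changes by at least $\sqrt2\,2^{-i/k}$. The other terms in the same coordinate change by at most $\frac{2+\pi}{15}2^{-i/k}$ in total. This gives the lower bound.

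Off $\Gamma$, put
$$\bar A(x)=\frac{\int-2\cos\theta\,\|x-p(\theta)\|^{-4k}\,d\theta}{\int\|x-p(\theta)\|^{-4k}\,d\theta}.$$
Let $p(\theta_x)$ be a nearest point to $x$, at distance $r$. Then $\|x-p(\theta)\|$ is comparable to $r+|\theta-\theta_x|^{1/k}$. So the denominator has order $r^{-3k}$, and its derivatives of order $l$ are $O(r^{-3k-l})$. After subtracting the constant $-2\cos\theta_x$ from the function being averaged, the corresponding bound for the numerator is $O(r^{-2k-l})$.

It follows that $\bar A(x)=-2\cos\theta_x+O(r^k)$, and that its derivatives of order $l\ge1$ are $O(r^{k-l})$. Extend $\bar A$ continuously and put $A=\psi\circ\bar A$. The same derivative bounds hold for $A$, which proves the listed properties.

The $r$-neighborhood of $\Gamma$ is covered by $O(r^{-k})$ balls of radius $2r$ in $\mathbb R^{8k}$. Its volume is therefore $O(r^{7k})$. The derivatives of order up to $4k+4$ are square integrable, because $\sum r^{2(k-4k-4)+7k}=\sum r^{k-8}$ converges over dyadic $r\le1$. The same cover shows that almost every line parallel to a coordinate axis misses $\Gamma$. Hence these are weak derivatives. ∎

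**Lemma S-3.** There is a smooth $2\pi$-periodic positive definite $2\times2$ matrix $H(\phi)$ for which the symmetric solution of $HQ+QH=-H'/2$ has $Q_{11}>0$ everywhere.

*Proof.* Put $s=e^{-\sin\phi}$ and
$$H_{11}=6+2\sin\phi+\tfrac14\sin2\phi,\qquad H_{22}=2+\cos\phi,\qquad H_{12}=\sqrt{H_{22}(H_{11}-s)}.$$
Then $H_{11}>s$ and $\det H=sH_{22}>0$. Solving the three linear equations gives
$$Q_{11}=-\frac{H_{11}'+H_{22}\,s'/s}{4\operatorname{tr}H}=\frac1{8\operatorname{tr}H}.\qquad∎$$

## References

[1] R. Zhao, V. Y. F. Tan and H. Xu, "Online nonnegative matrix factorization with general divergences," arXiv:1608.00075, 2016.

[2] J. Mairal, F. Bach, J. Ponce and G. Sapiro, "Online learning for matrix factorization and sparse coding," *JMLR*, 2010.

[3] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, 2009.

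[4] N. Guan, D. Tao, Z. Luo and B. Yuan, "Online nonnegative matrix factorization with robust stochastic approximation," *IEEE TNNLS*, 2012.

[5] X. Li and A. Milzarek, "A unified convergence theorem for stochastic optimization methods," arXiv:2206.03907, 2022.

[6] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, 2019.

[7] A. Alacaoglu and H. Lyu, "Convergence of first-order methods for constrained nonconvex optimization with dependent data," *ICML*, 2023.

[8] M. Benaïm, "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, 1999.

[9] P. Mertikopoulos, N. Hallak, A. Kavis and V. Cevher, "On the almost sure convergence of stochastic gradient descent in non-convex problems," arXiv:2006.11144, 2020.

[10] R. Jin et al., "Stochastic gradient descent in non-convex problems: Asymptotic convergence with relaxed step-size via stopping time methods," arXiv:2504.12601, 2025.

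[11] H. Whitney, "A function not constant on a connected set of critical points," *Duke Math. J.*, 1935.

[12] M. Hurley, "Chain recurrence, semiflows, and gradients," *J. Dynam. Differential Equations*, 1995.

[13] R. Ríos-Zertuche, "Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions," arXiv:2007.11699, 2020.

[14] W. Kong, "A mini-batch counterexample to last-iterate convergence in definable optimization," arXiv:2608.19074, 2026.

[15] N. N. Nekhoroshev, "An exponential estimate of the time of stability of nearly-integrable Hamiltonian systems," *Russian Math. Surveys*, 1977.

[16] R. Filliger and P. Reimann, "Brownian gyrator: A minimal heat engine on the nanoscale," *Phys. Rev. Lett.*, 2007.

[17] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, Springer, 2003.

[18] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, 1983.

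[19] D. Shepard, "A two-dimensional interpolation function for irregularly-spaced data," *Proc. ACM National Conference*, 1968.

[20] G. Ongie, R. Willett, D. Soudry and N. Srebro, "A function space view of bounded norm infinite width ReLU nets: The multivariate case," *ICLR*, 2020.

[21] R. Parhi and R. D. Nowak, "Banach space representer theorems for neural networks and ridge splines," *JMLR*, 2021.
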